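# Monotone Learning for Repeated Optimal Stopping: Exact Baseline Guarantees under Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated optimal stopping with semi-bandit feedback, a learner sees only the values that arrive before it stops, so learning requires exploration. We ask whether it can explore without ever lowering its expected profit. Profits are bounded, rounds are i.i.d., and expectations are taken over the history and the learner's coins.

Suppose that, on every input, a baseline stops at each index with probability at least $c>0$ and reaches the last index with probability at least $\rho$. We convert any learner with a known regret bound into one whose expected profit starts at that of the baseline and is nondecreasing on every instance, with no slack and no failure probability. A regret bound of $C\sqrt T$ becomes $O\big((C+\sqrt{\log(T/c)})\sqrt{T/\rho}\big)$.

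The condition $c>0$ is necessary if such a guarantee is to hold for all profit functions, and the factor $1/\sqrt\rho$ is optimal. For the repeated prophet inequality with $n\le T$ values, never falling below a uniformly random choice has minimax regret $\tilde\Theta(\sqrt{nT})$, whereas the unconstrained rate is $\tilde\Theta(\sqrt T)$. The conversion also works under bandit feedback, with $c$ in place of $\rho$. For tabular Markov decision processes, in contrast, a nondecreasing learning curve forces regret exponential in the episode length.

## 1 Introduction

Consider a seller who receives a fresh sequence of offers every day and has an established rule for accepting one. The seller would like to learn a better rule, but never sees the offers that would have arrived after a sale. Finding out about them means turning down good offers. The seller may therefore ask for two assurances: no day should be worse in expectation than the established rule, and no day should be worse than the day before.

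Harada, Kawase, and Sumita [6] studied per-round baseline guarantees together with regret in this setting. They showed that an almost-sure guarantee can force linear regret. They also showed that, under semi-bandit feedback, a high-probability guarantee can force regret $\Omega(T/\log T)$. Their positive result uses full feedback and allows a failure probability. Both impossibility results use a baseline that always accepts the first value, and both constrain the profit conditional on the history. The competitive ratio of a round, however, is defined through the unconditional expected profit. This leaves open which baselines can be preserved exactly in expectation, and at what price.

We answer this question, and we obtain the second assurance at the same time. If the baseline is *uniformly mixed*, then every learner with a known regret bound can be made monotone, starting from that baseline. Up to logarithmic factors, the price depends only on how often the baseline reaches the last value. If the baseline is not uniformly mixed, then for some profit function it cannot be preserved with sublinear regret.

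The natural approach is to follow the baseline until a test certifies that it is suboptimal, and then to switch. This does not give an exact guarantee. Suppose all policies have values within $s$ of one another. A test with error probability $\delta$ can lose an amount of order $\delta s$, while the gain available from a fixed number of observations is of order $s^2$. No fixed $\delta>0$ works as $s\to0$. Moreover, a black-box learner keeps exploring after the switch, and its profit can drop in any round.

We address the first difficulty with a rarely used *audit branch*, which cancels the first-order effect of false switches exactly. We address the second by starting each run of the black box after a random delay, which spreads its exploration cost smoothly over time.

### 1.1 Settings

We use the model of [6]. Let $n\ge2$. An input is a pair $(\mathbf x,\tau)$, where $\mathbf x\in[0,1]^n$ lists the values in order of arrival and the permutation $\tau$ lists their labels. An *instance* $\mathbf D$ is a distribution over inputs. It is unknown but belongs to a known family $\mathfrak D$. The family $\mathfrak D^{\rm adv}$ consists of all instances with independent values and the identity order. Our conversion does not require independence within a round.

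At step $i$ the pair $(x_i,\tau(i))$ is revealed. Stopping at $i$ earns $p(\mathbf x,i)\in[0,1]$ for a known function $p$. Bounded costs are handled by an affine rescaling. The whole input is known at step $n$, so any option to reject everything can be merged into $p(\mathbf x,n)$ by taking the better choice. We therefore assume that the process stops by step $n$. The *prophet inequality* is the problem $(\mathfrak D^{\rm adv},p)$ with $p(\mathbf x,i)=x_i$.

A *policy* $h$ is a randomized stopping rule. Let $h(i\mid\mathbf x,\tau)$ be the probability that it stops at $i$. These numbers are nonnegative and sum to one, and the $i$th depends only on the first $i$ steps. Conversely, any such numbers define a policy: on reaching $i$, stop with probability $h(i\mid\mathbf x,\tau)/(1-\sum_{j<i}h(j\mid\mathbf x,\tau))$. We write $h(\mathbf D)$ for the expected profit of $h$, and set $\mathrm{Opt}(\mathbf D)=\sup_h h(\mathbf D)$. All maps are assumed measurable.

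In round $t$ a *learner* chooses a policy $h_t$ and applies it to a fresh input. The choice may depend on past feedback and on private coins, which the learner remembers. We consider three kinds of feedback:

- *Full feedback* reveals the input.
- *Semi-bandit feedback* reveals the prefix up to the stopping index.
- *Bandit feedback* reveals only the profit.

### 1.2 Per-Round Guarantees and Regret

The *learning curve* and the *regret* are

$$v_t(\mathbf D)=\mathbb E[h_t(\mathbf D)],\qquad \mathrm{Regret}_T(\mathbf D)=\sum_{t=1}^T\big(\mathrm{Opt}(\mathbf D)-v_t(\mathbf D)\big).$$

Dividing $v_t(\mathbf D)$ by the expected offline optimum gives the competitive ratio of round $t$. The *worst-case regret* is the supremum of the regret over $\mathfrak D$.

Let $g$ be a baseline policy. We call a learner:

- *$g$-safe* if $v_t(\mathbf D)\ge g(\mathbf D)$ for all $t$ and all $\mathbf D\in\mathfrak D$;
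- *monotone* if $v_{t+1}(\mathbf D)\ge v_t(\mathbf D)$ for all $t$ and all $\mathbf D\in\mathfrak D$;
- *$g$-monotone* if it is monotone and $v_1(\mathbf D)=g(\mathbf D)$ for all $\mathbf D\in\mathfrak D$.

A $g$-monotone learner is $g$-safe, so it keeps every competitive ratio that $g$ has.

Our bounds involve two parameters of the baseline:

$$c(g)=\inf_{\mathbf x,\tau}\ \min_{i\in[n]}g(i\mid\mathbf x,\tau),\qquad \rho(g)=\inf_{\mathbf x,\tau}\ g(n\mid\mathbf x,\tau).$$

Here $\tau$ ranges over the orders allowed by $\mathfrak D$. We call $g$ *uniformly mixed* if $c(g)>0$.

A problem has *regret bound $R$* if $R$ is a known nondecreasing function and, for every horizon $m$, we are given a learner $\mathcal A_m$ whose worst-case regret over $m$ rounds is at most $R(m)$. We assume nothing else about $\mathcal A_m$.

### 1.3 Related Work

For the repeated prophet inequality, Gatmiry et al. [5] obtained regret $\tilde O(n^3\sqrt T)$ under bandit feedback. Under semi-bandit feedback, Liu et al. [11] obtained $\tilde O(\sqrt{nT})$, and Wang [19] improved this to $\tilde O(\sqrt T)$. Harada, Kawase, and Sumita [7] treat a wide class of stochastic online problems. Monotonicity in their sense concerns stochastic dominance of the inputs and is unrelated to learning curves. These algorithms can serve as our black boxes.

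Conservative bandits keep the cumulative reward above a fraction of that of a baseline [20], and a black-box reduction is known for this constraint [4]. Stage-wise variants impose a constraint in each round, with slack and with high probability [13]. Müller et al. [14] obtain constant cumulative regret against a fully mixed baseline under adversarial bandit feedback; see also [8]. Our mixing condition is analogous to theirs. Cumulative guarantees of this kind still allow individual rounds to fall below the baseline.

Monotone learning curves have been studied in supervised learning [18, 15]. The closest result is that of Bousquet et al. [3], who make any multiclass classification learner monotone. We borrow their idea of keeping a shrinking share of a weak policy and releasing it to pay for later losses. Our condition (G1) plays the role of their symmetrization. In their setting the data do not depend on the hypothesis in use, so every candidate can be tested at no cost. Under partial feedback, obtaining the data can itself lower the curve.

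For finitely many arms, *absolutely expedient* reinforcement rules improve the expected reward at every step [9, 2]. The squared term that our audit branch earns comes from this literature. Zimmert and Marinov [21] show that updates linear in the reward can have near-optimal multi-armed bandit regret, and Mansour, Slivkins, and Wu [12] consider monotonicity on average over a prior. These works concern finitely many arms, whereas there are already exponentially many discretized stopping rules. We are not aware of an earlier general conversion to monotone learners under partial feedback.

### 1.4 Hardness Results

We first identify what a baseline must provide. The proofs are in Appendix D. For $j\in[n]$, let $p_j$ be the profit function that pays $x_n$ for stopping at $j$ and $1/2$ for stopping elsewhere. We read $1/0$ as $\infty$.

#### 1.4.1 Hardness for Baselines That Rarely Reach the End

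**Theorem 1.** *Consider semi-bandit feedback and the family $\mathfrak D^{\rm adv}$.*

1. *If $\rho(g)<1/2$, every $g$-safe learner for $p_n$ has worst-case regret at least $\frac1{23}\min\{T,\sqrt{T/\rho(g)}\}$.*
2. *If $g$ reaches the last index with probability $q\le1/2$ when all earlier values equal $1/2$, every $g$-safe learner for the prophet inequality has worst-case regret at least $\frac1{23}\min\{T,\sqrt{T/q}\}$.*

The baseline used for the impossibility results of [6] is the case $q=0$.

#### 1.4.2 Hardness for Baselines That Avoid an Index

A second obstruction remains when information is free.

**Theorem 2.** *If $c(g)<1/4$, there is $j\in[n]$ such that every $g$-safe learner for $(\mathfrak D^{\rm adv},p_j)$ has worst-case regret at least $\frac1{16}\min\{T,\sqrt{T\ln(1/c(g))}\}$, even under full feedback.*

#### 1.4.3 Hardness beyond Optimal Stopping

For general sequential problems, no choice of starting policy makes monotonicity cheap.

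**Proposition 3.** *Consider episodic Markov decision processes with unknown transitions and rewards, $H$ steps, two states per step, two actions, and total reward in $[0,1]$. Every monotone learner has worst-case regret at least $\frac1{23}\min\{T,\sqrt{2^HT}\}$ over $T$ episodes.*

Without monotonicity, the dependence on $H$ is polynomial [1].

### 1.5 Positive Results

**Theorem 4** (Theorem 15 for optimal stopping). *Let $(\mathfrak D,p)$ have regret bound $R$ under semi-bandit feedback. Let $g$ satisfy $c=c(g)>0$, and put $k=\lceil1/\rho(g)\rceil$. There is a learner, which does not need to know the horizon, such that for every $\mathbf D\in\mathfrak D$:*

1. $g(\mathbf D)=v_1(\mathbf D)\le v_2(\mathbf D)\le v_3(\mathbf D)\le\cdots$;
2. $\mathrm{Opt}(\mathbf D)-v_t(\mathbf D)=O\Big(\frac kt R(\lceil t/k\rceil)+\sqrt{\frac{k\ln(t/c)}t}\Big)$ *for every $t$;*
3. *if $R(m)/\sqrt m$ is nondecreasing, then* $\mathrm{Regret}_T(\mathbf D)=O\big(kR(\lceil T/k\rceil)+\sqrt{kT\ln(T/c)}\big)$.

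*The same holds under bandit feedback with $k=\lceil1/c\rceil$. The hidden constants are absolute.*

Table 1 lists some consequences. The notation $\tilde O$ hides polylogarithmic factors in $n$, $T$, and $1/c$.

**Table 1.** Regret of $g$-monotone learners for a uniformly mixed baseline. The stopping problems have independent values and a fixed order. In the last row, the baseline gives each of $K$ actions probability at least $c$, and $\mathcal F$ is a finite class containing the mean reward function.

| Problem | Feedback | Black box | $g$-monotone |
|---|---|---|---|
| Prophet inequality | semi-bandit | $\tilde O(\sqrt T)$ [19] | $\tilde O(\sqrt{T/\rho})$ |
| Ski rental, cost scaled to $[0,1]$ | semi-bandit | $\tilde O(\sqrt{nT})$ [7] | $\tilde O(\sqrt{nT/\rho})$ |
| Prophet inequality | bandit | $\tilde O(n^3\sqrt T)$ [5] | $\tilde O(n^3\sqrt{T/c})$ |
| Contextual bandits | context and reward | $\tilde O(\sqrt{KT\ln\lvert\mathcal F\rvert})$ [17] | $\tilde O(\sqrt{(KT/c)\ln\lvert\mathcal F\rvert})$ |

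Theorems 2 and 4 characterize the baselines that can be preserved for all profit functions.

**Corollary 5.** *Under semi-bandit feedback, the following are equivalent for a baseline $g$.*

1. *$g$ is uniformly mixed.*
2. *Every problem $(\mathfrak D^{\rm adv},p)$ with a sublinear regret bound has a $g$-monotone learner with sublinear worst-case regret.*
3. *Every such problem has a $g$-safe learner with sublinear worst-case regret.*

If the learner may choose where to start, monotonicity is nearly free. For the prophet inequality we also obtain matching bounds.

**Corollary 6.** *The following hold under semi-bandit feedback.*

1. *Every optimal stopping problem with regret bound $R$, where $R(m)/\sqrt m$ is nondecreasing, has a monotone learner with regret $O(R(T)+\sqrt{T\ln(nT)})$.*
2. *Let $g$ select a uniformly random index. For the prophet inequality with $T\ge n$, the minimax regret is $\tilde\Theta(\sqrt{nT})$, both for $g$-safe and for $g$-monotone learners.*
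3. *For the prophet inequality, any policy $g_0$, and any $\alpha\in[1/T,1/2]$, some monotone learner has $v_1(\mathbf D)\ge(1-\alpha)g_0(\mathbf D)$ for all $\mathbf D$ and regret $\tilde O(\sqrt{T/\alpha})$. This is optimal up to logarithmic factors when $g_0$ always accepts the first value.*

Deterministic threshold rules are not uniformly mixed. For them we obtain only the guarantee in item 3, with its factor $1-\alpha$.

## 2 Preliminaries

The conversion uses little of the stopping structure, so we state it for a general *repeated decision problem*. There is a set of policies that is closed under finite mixtures. Using a policy $h$ on an instance $\mathbf D$ produces feedback and a profit in $[0,1]$ with mean $h(\mathbf D)$. Given the past, their law depends only on $(h,\mathbf D)$. The definitions of learning curves, regret, and regret bounds are unchanged.

For a fixed instance, we write

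$$\mathrm{gap}(h)=\mathrm{Opt}(\mathbf D)-h(\mathbf D)\ge0,\qquad\Delta=\mathrm{gap}(g).$$

The lemmas of this section are proved in Appendix B.

### 2.1 Explorable Baselines

**Definition 7.** Let $c\in(0,1/2]$ and let $k$ be a positive integer. A baseline $g$ is *$(c,k)$-explorable* if the following are available for every policy $h$.

- **(G1)** A policy $h^-$ such that $g(\mathbf D)=c\,h(\mathbf D)+(1-c)\,h^-(\mathbf D)$ for all $\mathbf D$.
- **(G2)** A *probe* of $h$. This is a $k$-round procedure in which every round has expected profit $g(\mathbf D)$. It outputs a sample of the feedback of $h$ and a number in $[0,1]$ with mean $h(\mathbf D)$.

**Lemma 8.** *A uniformly mixed stopping rule $g$ is $(c(g),\lceil1/\rho(g)\rceil)$-explorable under semi-bandit feedback and $(c(g),\lceil1/c(g)\rceil)$-explorable under bandit feedback.*

Condition (G1) lets us move a short distance from $g$, either toward a policy or away from it.

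**Lemma 9.** *Assume (G1). Every policy $h$ satisfies $\mathrm{gap}(h)\le\Delta/c$. Moreover, given policies $A_0,\dots,A_m$ and reals $\xi_0,\dots,\xi_m$ with $\sum_s|\xi_s|\le c/2$, one can construct a policy $f^\xi$ such that, on every instance, $\mathrm{gap}(f^\xi)\le2\Delta$ and*

$$\tfrac12g(\mathbf D)+\tfrac12f^\xi(\mathbf D)=g(\mathbf D)+\sum_{s=0}^m\xi_s\big(A_s(\mathbf D)-g(\mathbf D)\big).$$

### 2.2 Simulated Runs

To *compare* a policy $h$ with the baseline, probe $h$ and then probe $g$, obtaining numbers $r$ and $r'$. Then draw a sign $Z\in\{-1,1\}$ with mean $r-r'$. This takes $2k$ rounds, and $\mathbb EZ=h(\mathbf D)-g(\mathbf D)$.

A *simulated run* of length $\ell\le m$ starts a fresh copy of $\mathcal A_m$. For $s=1,\dots,\ell$, it obtains the next policy $A_s$, compares it with $g$ to get a sign $Z_s$, and gives $\mathcal A_m$ the feedback from the probe of $A_s$.

Every round of a simulated run has expected profit $g(\mathbf D)$, and the policies $A_s$ have the same law as in an ordinary run. Put $\mu_s=A_s(\mathbf D)-g(\mathbf D)$. This is the conditional mean of $Z_s$ given everything up to the choice of $A_s$. Hence

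$$\mu_s=\Delta-\mathrm{gap}(A_s),\qquad\sum_{s=1}^{\ell}\mathbb E\,\mathrm{gap}(A_s)\le R(m),\qquad\mathbb E[Z_s\mu_s]=\mathbb E\mu_s^2.\tag{1}$$

The next lemma follows from standard divergence inequalities.

**Lemma 10.** *Let $Z_1,\dots,Z_\ell$ be signs adapted to a filtration, with conditional means $\mu_1,\dots,\mu_\ell$. Let $P$ be the probability of an event determined by these signs, and let $P_0$ be its probability for independent fair signs. Then $(\sqrt P-\sqrt{P_0})^2\le\sum_{s=1}^\ell\mathbb E\mu_s^2$.*

## 3 General Result

Fix a problem with regret bound $R$ and a $(c,k)$-explorable baseline $g$. The learner works in stages. Between stages it holds a *state* $(w,f)$, which represents the policy $wg+(1-w)f$. The initial state is $(1/2,g)$.

Each stage tests whether the share $w$ spent on the baseline is costly. If so, the stage releases most of that share, and the resulting gain pays for a new run of the black box. Proofs omitted here are in Appendix C.

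### 3.1 Switching Rule

Stage $j$ has size $m=m_j=2^{j+4}$. Its input state satisfies $m^{-4}\le w\le1/2$. Set

$$\delta=c^2m^{-18},\qquad\theta=16R(m)+\sqrt{2m\ln(1/\delta)},\qquad\eta=\frac c{32m^2},$$

$$\beta=\frac wm,\qquad w'=\frac{w-\beta}{1-\beta},\qquad\ell=\lfloor w'm\rfloor.$$

Then $(1-1/m)w\le w'\le w$. With $h'=w'g+(1-w')f$, we have

$$wg+(1-w)f=\beta g+(1-\beta)h'.\tag{2}$$

The stage consists of a *preparation phase* of $4km$ rounds, followed by $4m$ *blocks* of two rounds each. At its start, the learner enters the audit branch with probability $\beta$ and the main branch otherwise.

**Main branch.** Draw $U$ uniformly from $[0,1)$. As in systematic sampling, call the $t$th round of the stage *marked* if $\lfloor w't+U\rfloor>\lfloor w'(t-1)+U\rfloor$. Each round is marked with probability $w'$. The preparation phase has at least $4k\ell$ marked rounds. Since $w'\le1/2$, every block has an unmarked round.

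During preparation, use $f$ in the unmarked rounds. Use the marked rounds for two independent simulated runs of length $\ell$, and use $g$ in any marked rounds left over. The first run defines the event

$$\mathcal C:\qquad Z_1+\dots+Z_\ell\ge2\theta.$$

There are two cases.

- *Stay.* If $\mathcal C$ fails, use $g$ in the marked rounds and $f$ in the unmarked rounds of all blocks. The new state is $(w',f)$.

- *Switch.* If $\mathcal C$ occurs, let $\tilde f$ be the uniform mixture of the $\ell$ policies of the second run. Draw a delay $S$, the sum of two independent uniform elements of $[m]$. Start a third copy of $\mathcal A_m$, with policies $A''_1,\dots,A''_m$, and let $\hat f$ denote their uniform mixture. In block $b$:
  - A marked round uses $(1-\lambda_b)g+\lambda_b\tilde f$, where $\lambda_b=7b/(32m)$.
  - An unmarked round uses $f$ if $b\le S$, uses $A''_{b-S}$ if $S<b\le S+m$, and uses $\hat f$ if $b>S+m$.
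  - If $S<b\le S+m$, the third copy receives the feedback of the first unmarked round of the block.

  The new state is $(w'/8,f^+)$, where $(1-w'/8)f^+=\frac78w'\tilde f+(1-w')\hat f$.

The effect of a switch is described by coefficients that do not depend on the instance. For $0\le b\le4m$ and $s\in[m]$, put

$$\kappa_{b,0}=-(1-w')\Pr[S<b],$$

$$\kappa_{b,s}=\frac{w'\lambda_b}{\ell}\mathbf 1_{\{s\le\ell\}}+(1-w')\Big(\Pr[S=b-s]+\frac{\Pr[S<b-m]}m\Big).$$

If $\ell=0$, no switch can occur, and we set all coefficients to zero. In all cases $\kappa_{0,s}=0$ and $\sum_{s=0}^m|\kappa_{b,s}|\le2$.

Let $P$ be the probability of $\mathcal C$ in the main branch. Let $P_0$ be the probability that $\ell$ independent fair signs sum to at least $2\theta$. The learner does not know $P$, but it knows $P_0$.

**Lemma 11.** *We have $P_0\le\delta$. If $\ell\Delta\le\theta$, then $P\le\delta$. If $\ell\Delta\ge4\theta$, then $P\ge7/8$.*

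**Audit branch.** During preparation, compare $A_0:=f$ with $g$ to obtain a sign $Z_0$. Then perform one simulated run of length $m$, obtaining $(A_s,Z_s)$ for $s\in[m]$. This takes $2k(m+1)\le4km$ rounds. Use $g$ in the remaining preparation rounds.

In block $b$, use the policy $\frac12g+\frac12f^{\xi_b}$ of Lemma 9, with

$$\xi_{b,s}=\eta bZ_s-\frac{1-\beta}\beta P_0\,\kappa_{b,s}\qquad(0\le s\le m).\tag{3}$$

The new state is $(1/2,f^{\xi_{4m}})$. Lemma 9 applies because $\beta\ge m^{-5}$, so that

$$\sum_s|\xi_{b,s}|\le4m(m+1)\eta+2\delta/\beta\le c/4+2c^2m^{-13}\le c/2.$$

In every case the new baseline share lies between $w/16\ge(2m)^{-4}$ and $1/2$, as the next stage requires.

### 3.2 Monotonicity

Fix the instance and condition on the history before the stage. Let $\mu_0=f(\mathbf D)-g(\mathbf D)$, and let $\mu_1,\dots,\mu_m$ be as in Section 2.2. All runs of $\mathcal A_m$ have the same law, so we may define

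$$Q=\sum_{s=0}^m\mathbb E\mu_s^2,\qquad B_b=\sum_{s=0}^m\kappa_{b,s}\,\mathbb E\mu_s.$$

Then $B_0=0$ and $|B_b|\le2\sqrt Q$.

**Lemma 12.** *Conditional on the main branch, each round of block $b$ has expected profit $h'(\mathbf D)+PB_b$. If $\ell\Delta>\theta$, then $B_0\le B_1\le\dots\le B_{4m}$.*

Thus a justified switch is monotone by itself. The audit branch accounts for the unjustified ones.

**Theorem 13.** *The learner is $g$-monotone.*

*Proof.* Let $V=wg(\mathbf D)+(1-w)f(\mathbf D)$ be the value of the input state. A preparation round has expected profit $g(\mathbf D)$ in the audit branch and $h'(\mathbf D)$ in the main branch. By (2), its overall expected profit is $V$.

By Lemma 9, (1), and (3), a round of block $b$ in the audit branch has expected profit

$$g(\mathbf D)+\eta bQ-\frac{1-\beta}\beta P_0B_b.$$

Combining this with Lemma 12 and (2), the overall expected profit of a round of block $b$ is

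$$V_b=V+\beta\eta bQ+(1-\beta)(P-P_0)B_b.$$

This formula gives $V_0=V$, and

$$V_b-V_{b-1}=\beta\eta Q+(1-\beta)(P-P_0)(B_b-B_{b-1}).\tag{4}$$

Suppose first that $P>\delta$. Lemma 11 gives $P>P_0$ and $\ell\Delta>\theta$. By Lemma 12, both terms of (4) are nonnegative.

Suppose next that $P\le\delta$. Since also $P_0\le\delta$, Lemma 10 gives

$$|P-P_0|=(\sqrt P+\sqrt{P_0})\,\big|\sqrt P-\sqrt{P_0}\big|\le2\sqrt{\delta Q}.$$

We also have $|B_b-B_{b-1}|\le4\sqrt Q$. Using $\beta\ge m^{-5}$ and $m\ge32$,

$$V_b-V_{b-1}\ge(\beta\eta-8\sqrt\delta)\,Q\ge\Big(\frac c{32m^7}-\frac{8c}{m^9}\Big)Q\ge0.$$

So the expected profit is nondecreasing within the stage.

In each branch, the new state is the policy of block $4m$, averaged over the marking. For a switch, this uses $\lambda_{4m}=7/8$ and $S+m<4m$. Hence the expected value of the new state is $V_{4m}$, which is where the next stage begins. The first stage begins at $g(\mathbf D)$. Averaging over the history completes the proof. ∎

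### 3.3 Regret Bound

Let $(w_j,f_j)$ be the input state of stage $j$, and let $\varepsilon_j$ be the value of $\theta/m$ in that stage.

**Lemma 14.** *For every $j$, we have $\mathbb E\,\mathrm{gap}(w_jg+(1-w_j)f_j)\le222\,\varepsilon_j$.*

Theorem 13 and Lemma 14 give the main theorem.

**Theorem 15.** *Let a repeated decision problem have regret bound $R$, and let $g$ be $(c,k)$-explorable. The learner of Section 3.1 is $g$-monotone, and for every instance and every $t$,*

$$\mathrm{Opt}(\mathbf D)-v_t(\mathbf D)=O\bigg(\frac ktR(\lceil t/k\rceil)+\sqrt{\frac{k\ln(t/c)}t}\bigg).$$

*If $R(m)/\sqrt m$ is nondecreasing, its regret is $O\big(kR(\lceil T/k\rceil)+\sqrt{kT\ln(T/c)}\big)$ for every $T$.*

Theorem 4 follows by Lemma 8.

## 4 Lower Bound

All our hardness results come from one construction. A *coin family* consists of instances $\mathbf D_\gamma$, for $|\gamma|\le1/4$, with the following properties.

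- Each round contains a coin $Y\sim\mathrm{Ber}(1/2+\gamma)$. Its remaining randomness is independent of $Y$ and has a law that does not depend on $\gamma$.
- The policy and the remaining randomness determine whether the round is a *hit*. Some policy always hits.
- The profit is $Y$ on a hit and $1/2$ otherwise.

The family is *censored* if the feedback depends on $Y$ only in hit rounds.

**Lemma 16.** *Suppose that a learner on a coin family satisfies $v_t(\mathbf D_\gamma)\ge1/2+\gamma q$ for all $|\gamma|\le1/4$ and all $t\le T$.*

1. *If the family is censored and $0\le q\le1/2$, the worst-case regret is at least $\frac1{23}\min\{T,\sqrt{T/q}\}$.*
2. *If $0\le q\le1/4$, the worst-case regret is at least $\frac1{16}\min\{T,\sqrt{T\ln(1/q)}\}$.*

The hypothesis forces the hit probability at $\gamma=0$ to equal $q$ in every round. This is the classical argument that an unbiased test has exact size on the boundary [10, Chapter 4]. It also explains the audit branch: when all policies tie, a safe learner must on average behave like the baseline, so its false switches must be offset.

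## A Applications

### A.1 Arbitrary Profit Functions

*Proof of Corollary 5.* If $c(g)>0$ and $R(m)=o(m)$, the per-round bound of Theorem 4 tends to zero uniformly over instances. So item 1 implies item 2, which implies item 3.

Now suppose $c(g)=0$. By Theorem 2, every $g$-safe learner has linear worst-case regret for some $p_j$. It remains to check that $p_j$ has a sublinear regret bound. By independence,

$$h(\mathbf D)=\tfrac12+\big(\mathbb EX_n-\tfrac12\big)\Pr[h\text{ stops at }j].$$

Observe $X_n$ for $\lceil m^{2/3}\rceil$ rounds. Then always stop at $j$ if the sample mean exceeds $1/2$, and always stop elsewhere otherwise. This has regret $O(m^{2/3})$. ∎

Let $u$ be the policy that goes to the last index with probability $1/2$ and otherwise selects a uniformly random index. Then $c(u)=1/(2n)$ and $\lceil1/\rho(u)\rceil=2$. Theorem 4 with $g=u$ proves Corollary 6(1).

### A.2 Prophet Inequality

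Wang [19] gives a semi-bandit learner for the prophet inequality with expected regret $O(\sqrt m\,(1+\ln(nm))^2)$ over a known horizon $m$. Theorem 4 therefore gives a $g$-monotone learner with regret

$$O\Big(\sqrt{T/\rho(g)}\,\big(\ln^2(nT)+\sqrt{\ln(1/c(g))}\big)\Big).\tag{5}$$

When $T<1/\rho(g)$, this follows instead from the trivial bound $T$.

For the uniformly random index, $c(g)=\rho(g)=1/n$. Corollary 6(2) follows from (5) and Theorem 1(2).

For Corollary 6(3), take $g=(1-\alpha)g_0+\alpha u$. Then $g(\mathbf D)\ge(1-\alpha)g_0(\mathbf D)$, $c(g)\ge\alpha/(2n)$, and $\rho(g)\ge\alpha/2$. So (5) gives the upper bound.

For the lower bound, let $g_0$ accept the first value, and let $g$ be the learner's first policy, averaged over its coins. On the deterministic instance $(1/2,\dots,1/2,0)$, the first-round guarantee forces $g$ to reach the last index with probability at most $\alpha$. A monotone learner is $g$-safe, so Theorem 1(2) applies.

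As an example, spend round 1 observing a whole input. Let $g_0$ be the single-sample rule built from it, which is $1/2$-competitive in expectation over the sample [16]. Apply Corollary 6(3) conditional on the sample. From round 2 on, the competitive ratio is nondecreasing and at least $(1-\alpha)/2$, and the regret is $\tilde O(\sqrt{T/\alpha})$.

Under bandit feedback, the bound $\tilde O(n^3\sqrt m)$ of [5] gives the third row of Table 1.

### A.3 Ski Rental and Other Online Problems

In [7], semi-bandit regret $\tilde O(\sqrt{nm})$ is proved for independent values and profits in $[0,1]$, provided that profits and feasible actions depend monotonically on the observed values, in a common direction. Rescaled ski rental satisfies this condition, which gives the second row of Table 1.

More generally, suppose a policy walks down a finite decision tree with $N$ leaves, and the profit is a known function of the leaf and the input. Suppose also that some policy $e$ always observes the whole input, as in multiple-choice stopping and Pandora's box. Let $u$ choose among the feasible children in proportion to their numbers of leaves, and put $g=(e+u)/2$.

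On every input, $g$ visits every feasible node with probability at least $c=1/(2N)$. For any $h$, the visiting probabilities $(g-ch)/(1-c)$ are nonnegative, conserve flow, and depend only on values already observed. They therefore define a policy $h^-$. Using $e$ and $u$ in random order is a probe. So $g$ is $(1/(2N),2)$-explorable. If $R(m)/\sqrt m$ is nondecreasing, Theorem 15 gives a monotone learner with regret $O(R(T)+\sqrt{T\ln(NT)})$.

### A.4 Contextual Bandits

Here a policy maps each context to a distribution over $K\ge2$ actions. Suppose $g$ gives every action probability at least $c$. The bandit case of the proof of Lemma 8 applies in each context, so $g$ is $(c,\lceil1/c\rceil)$-explorable. If the mean reward function lies in a known finite class $\mathcal F$, the learner of [17] has regret $O(\sqrt{Km\ln(|\mathcal F|m)})$. This gives the last row of Table 1.

## B Omitted Proofs from Section 2

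### B.1 Proof of Lemma 8

Write $c=c(g)\le1/n$. The numbers

$$h^-(i\mid\mathbf x,\tau)=\frac{g(i\mid\mathbf x,\tau)-c\,h(i\mid\mathbf x,\tau)}{1-c}$$

are nonnegative, sum to one, and depend only on the first $i$ steps. They define a policy. Expected profit is linear in the stopping probabilities, so (G1) holds.

For semi-bandit feedback, let $e$ always go to the last index, and let $k=\lceil1/\rho(g)\rceil\ge2$. As above, $e^-=(g-e/k)/(1-1/k)$ is a policy. Use $e$ in one uniformly chosen round out of $k$, and use $e^-$ in the others. Each round has expected profit $g(\mathbf D)$. The round using $e$ reveals a whole input, on which we simulate $h$ and compute its feedback and profit.

For bandit feedback, use the same procedure with $e=h$ and $k=\lceil1/c\rceil$. ∎

### B.2 Proof of Lemma 9

Condition (G1) gives $\Delta=c\,\mathrm{gap}(h)+(1-c)\,\mathrm{gap}(h^-)$. Hence $\mathrm{gap}(h)\le\Delta/c$, and therefore $|h(\mathbf D)-g(\mathbf D)|\le\Delta/c$. It also gives

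$$h^-(\mathbf D)-g(\mathbf D)=-\frac c{1-c}\big(h(\mathbf D)-g(\mathbf D)\big).$$

Let $f^\xi$ put weight $2\xi_s$ on $A_s$ when $\xi_s\ge0$, and weight $2|\xi_s|(1-c)/c$ on $A_s^-$ when $\xi_s<0$. These weights sum to at most one. Put the remaining weight on $g$. Then

$$f^\xi(\mathbf D)-g(\mathbf D)=2\sum_s\xi_s\big(A_s(\mathbf D)-g(\mathbf D)\big).$$

The right side has absolute value at most $\Delta$, which proves the remaining claims. ∎

### B.3 Proof of Lemma 10

The KL divergence of a sign with mean $y$ from a fair sign is at most their $\chi^2$-divergence, which is $y^2$. By the chain rule and Jensen's inequality, the divergence of $(Z_1,\dots,Z_\ell)$ from fair signs is at most

$$\sum_s\mathbb E\big[\mathbb E[\mu_s\mid Z_1,\dots,Z_{s-1}]^2\big]\le\sum_s\mathbb E\mu_s^2.$$

By data processing, this also bounds $\mathrm{KL}(\mathrm{Ber}(P)\,\|\,\mathrm{Ber}(P_0))$. Finally, $-\ln y\ge1-y$ gives, for any two distributions $a$ and $b$ on a finite set,

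$$\mathrm{KL}(a\|b)=-2\sum_ia_i\ln\sqrt{b_i/a_i}\ge2-2\sum_i\sqrt{a_ib_i}=\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2.\qquad∎$$

## C Omitted Proofs from Section 3

Within a stage we abbreviate $R(m)$ to $R$.

### C.1 Proof of Lemma 11

If $\ell=0$, then $P=P_0=0$ and the claims are immediate. Otherwise let $M=\sum_{s\le\ell}(Z_s-\mu_s)$. Each martingale difference has a conditional range of length $2$. By the Azuma–Hoeffding inequality, each of the events $M\ge\theta$ and $M\le-\theta$ has probability at most $\exp(-\theta^2/(2\ell))\le\delta$. The same bound for fair signs gives $P_0\le\delta$.

By (1),

$$\sum_{s\le\ell}Z_s=\ell\Delta-G+M,\qquad\text{where } G=\sum_{s\le\ell}\mathrm{gap}(A_s)\ge0\ \text{ and }\ \mathbb EG\le R\le\theta/16.$$

If $\ell\Delta\le\theta$, then $\mathcal C$ implies $M\ge\theta$, so $P\le\delta$.

If $\ell\Delta\ge4\theta$, then failure of $\mathcal C$ implies $G>\theta$ or $M<-\theta$. By Markov's inequality, this has probability at most $1/16+\delta\le1/8$. ∎

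### C.2 Proof of Lemma 12

Assume $\ell\ge1$, since the other case is immediate. Given $U$ and $S$, the three runs use disjoint rounds and fresh coins, and their laws do not depend on $(U,S)$. Hence $U$, $S$, and the three runs are independent, and $\mathcal C$ depends only on the first run.

After a stay, every round has expected profit $h'(\mathbf D)=g(\mathbf D)+(1-w')\mu_0$. After a switch, a round of block $b$ has expected profit

$$g(\mathbf D)+\frac{w'\lambda_b}\ell\sum_{s=1}^\ell\mathbb E\mu_s+(1-w')\Big(\Pr[S\ge b]\,\mu_0+\sum_{s=1}^m\pi_{b,s}\,\mathbb E\mu_s\Big),$$

where $\pi_{b,s}=\Pr[S=b-s]+\Pr[S<b-m]/m$. This equals $h'(\mathbf D)+B_b$, which proves the first claim.

For the second claim, write $\mathbb E\mu_s=\Delta-a_s$. Then $a_s\ge0$ for $0\le s\le m$, and $\sum_{s=1}^ma_s\le R$. Since $\sum_{s=1}^m\pi_{b,s}=\Pr[S<b]$, we have

$$B_b=w'\lambda_b\Big(\Delta-\frac1\ell\sum_{s=1}^\ell a_s\Big)+(1-w')\Big(\Pr[S<b]\,a_0-\sum_{s=1}^m\pi_{b,s}\,a_s\Big).$$

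The term $\Pr[S<b]\,a_0$ is nondecreasing in $b$. The delay has the triangular law

$$\Pr[S=i]=\frac{\max\{0,\,m-|i-m-1|\}}{m^2}.$$

This is at most $1/m$, and it changes by at most $1/m^2$ when $i$ increases by one. Hence $\pi_{b,s}-\pi_{b-1,s}\le2/m^2$.

Using $w'\ge\ell/m$ and $\ell\Delta>\theta\ge16R$, we obtain

$$B_b-B_{b-1}\ge\frac{7w'}{32m}\Big(\Delta-\frac R\ell\Big)-\frac{2R}{m^2}\ge\frac{7(\ell\Delta-R)-64R}{32m^2}\ge0.\qquad∎$$

### C.3 Proof of Lemma 14

If $\Delta=0$, every policy is optimal by Lemma 9. Assume $\Delta>0$.

Each stage has one of three outcomes: audit, stay, or switch. Let $\mathcal G_j$ be generated by the outcomes of the stages before $j$. It determines $w_j$. Define $\phi_1=\Delta$ and

$$\phi_{j+1}=\begin{cases}2\Delta&\text{after an audit},\\ \phi_j&\text{after a stay},\\ \min\{4R(m_j)/m_j,\ \Delta/c\}&\text{after a switch}.\end{cases}$$

**Claim 17.** *We have $\mathbb E[\mathrm{gap}(f_j)\mid\mathcal G_j]\le\phi_j$.*

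*Proof.* We use induction on $j$. The base case holds because $f_1=g$. After an audit, the bound follows from Lemma 9.

Given the entire past, the law of a stage's outcome depends only on $w_j$. Conditioning on a stay therefore does not change the law of $f_j$ given $\mathcal G_j$, so the bound carries over.

A switch requires $\ell\ge1$, and then $w'/\ell\le2/m$. The policies $\tilde f$ and $\hat f$ are independent of $\mathcal C$. Their expected gaps are at most $R/\ell$ and $R/m$. So the expected gap of $f^+$ is at most

$$\frac{w'R/\ell+R/m}{1-w'/8}\le\frac{4R}m.$$

It is also at most $\Delta/c$ by Lemma 9. ∎

Put $\Lambda_j=\max\{4,\ \phi_j/(w_j\Delta)\}$.

**Claim 18.** *We have $\mathbb E\Lambda_j\le5$.*

*Proof.* We have $\Lambda_1=4$. Consider stage $j$.

- After an audit, $\Lambda_{j+1}=4$.
- After a stay, $\Lambda_{j+1}\le\Lambda_j/(1-1/m)\le(1+2/m)\Lambda_j$.
- After a switch with $\ell\Delta>\theta$, we have $\phi_{j+1}/(w_{j+1}\Delta)\le32R/(\ell\Delta)\le2$, so $\Lambda_{j+1}=4$.
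- If $\ell\Delta\le\theta$, a switch has probability at most $\delta$ and gives $\Lambda_{j+1}\le1/(cw_{j+1})\le16m^4/c$. Its contribution to the expectation is at most $16m^4\delta/c\le1/m$.

Hence $\mathbb E\Lambda_{j+1}\le(1+3/m_j)\,\mathbb E\Lambda_j$. Since $\sum_j1/m_j=1/16$, we get $\mathbb E\Lambda_j\le4e^{3/16}<5$. ∎

Let $\Psi_j=w_j\Delta+\phi_j$. By Claim 17, it suffices to prove $\mathbb E\Psi_j\le222\,\varepsilon_j$. The three outcomes behave as follows.

- An audit has probability $w_j/m\le w_j/32$ and gives $\Psi_{j+1}=5\Delta/2$.
- A stay has probability at most $1-P$ and gives $\Psi_{j+1}\le\Psi_j$.
- A switch gives $\Psi_{j+1}\le\Psi_j/8+\varepsilon_j$.

Therefore

$$\mathbb E[\Psi_{j+1}\mid\mathcal G_j]\le\frac{13}{64}\Psi_j+(1-P)\Psi_j+\varepsilon_j.$$

If $\ell\Delta\ge4\theta$, then $1-P\le1/8$ by Lemma 11. Otherwise, $w_jm\le\ell+2$ and $\theta\ge1$ give $w_j\Delta\le(4\theta+2)/m\le6\varepsilon_j$, so $\Psi_j\le6(1+\Lambda_j)\varepsilon_j$. In both cases,

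$$\mathbb E[\Psi_{j+1}\mid\mathcal G_j]\le\tfrac13\Psi_j+(7+6\Lambda_j)\,\varepsilon_j.$$

By Claim 18, $\mathbb E\Psi_{j+1}\le\frac13\mathbb E\Psi_j+37\varepsilon_j$.

The threshold $\theta$ is nondecreasing in $m$, so $\varepsilon_j\le2\varepsilon_{j+1}$. Also $\Psi_1\le3/2$ and $\varepsilon_1\ge1$. By induction,

$$\mathbb E\Psi_{j+1}\le(74+37)\,\varepsilon_j\le222\,\varepsilon_{j+1}.\qquad∎$$

### C.4 Proof of Theorem 15

Monotonicity is Theorem 13. Stage $j$ lasts $(4k+8)m_j$ rounds. If round $t$ lies in stage $j\ge2$, then $km_j\le t\le24km_j$. By Theorem 13, $v_t(\mathbf D)$ is at least the expected value of that stage's input state. Lemma 14 and the inequality $2\ln(1/\delta)\le36\ln(m_j/c)$ give

$$\mathrm{Opt}(\mathbf D)-v_t(\mathbf D)\le222\cdot\frac{24k}t\Big(16R(\lceil t/k\rceil)+6\sqrt{(t/k)\ln(t/c)}\Big).$$

In the first stage, $t\le384k$, so the gap is at most $1\le\sqrt{384k/t}$. This proves the per-round bound.

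Now let $R(m)/\sqrt m$ be nondecreasing. For $k\le t\le T$ we have

$$R(\lceil t/k\rceil)\le\sqrt{2t/T}\,R(\lceil T/k\rceil).$$

For $t<k$, the gap is at most $\sqrt{k/t}$. Summing over $t$ and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ proves the regret bound. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Lemma 16

Let $F_t(\gamma)$ be the probability that round $t$ is a hit. Then $v_t(\mathbf D_\gamma)=1/2+\gamma F_t(\gamma)$. Conditioning on the first $t-1$ coins shows that $F_t$ is a polynomial. The hypothesis says that $\gamma(F_t(\gamma)-q)\ge0$ for both signs of $\gamma$. By continuity,

$$F_t(0)=q\qquad\text{for all }t\le T.$$

For $\gamma>0$, the regret is $\gamma\sum_t(1-F_t(\gamma))$. It is at least $\gamma T/4$ whenever $F_t(\gamma)\le3/4$ for all $t$.

Let $\mathbb P_\gamma$ be the law of the $T$-round transcript, including the hit indicators.

*Part 1.* Under $\mathbb P_0$ the expected number of hits is $qT$. Since the family is censored, the chain rule gives

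$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\gamma)\le qT\cdot\big(-\tfrac12\ln(1-4\gamma^2)\big)\le4qT\gamma^2.$$

Take $\gamma=\min\{1/4,(32qT)^{-1/2}\}$. By Pinsker's inequality, $F_t(\gamma)\le q+\sqrt{2qT\gamma^2}\le3/4$. The regret is therefore at least $\gamma T/4\ge\frac1{23}\min\{T,\sqrt{T/q}\}$.

*Part 2.* Even if all coins are observed, $\mathrm{KL}(\mathbb P_\gamma\|\mathbb P_0)\le4T\gamma^2$. If $q=0$, finiteness of this divergence forces $F_t(\gamma)=0$, and $\gamma=1/4$ proves the claim. Otherwise, data processing gives

$$F_t(\gamma)\ln(1/q)-\ln2\le\mathrm{KL}\big(\mathrm{Ber}(F_t(\gamma))\,\|\,\mathrm{Ber}(q)\big)\le4T\gamma^2.$$

Take $\gamma=\frac14\min\{1,\sqrt{\ln(1/q)/T}\}$. Since $q\le1/4$, we get $F_t(\gamma)\le1/2+1/4$. The regret is at least $\gamma T/4$, as claimed. ∎

### D.2 Proofs of Theorems 1 and 2

Fix $j$ and deterministic values $x_1,\dots,x_{n-1}$, and let $X_n\sim\mathrm{Ber}(1/2+\gamma)$. Under the profit $p_j$ this is a coin family, where a hit means stopping at $j$. The baseline has value $1/2+\gamma q$, where $q$ is its probability of stopping at $j$ on this prefix. So every $g$-safe learner satisfies the hypothesis of Lemma 16.

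For $j=n$ and semi-bandit feedback, the family is censored. Choose prefixes along which $q$ tends to $\rho(g)$. Lemma 16(1) then gives Theorem 1(1). On the prefix $(1/2,\dots,1/2)$, the prophet profit coincides with $p_n$, which gives Theorem 1(2).

For Theorem 2, choose an index $j$ and prefixes along which $q$ tends to $c(g)$, and apply Lemma 16(2). ∎

### D.3 Proof of Proposition 3

We use the standard combination lock. Fix a code $\sigma\in\{0,1\}^H$. The process starts in state *on*. It stays on as long as the action at each step $i$ equals $\sigma_i$, and is otherwise *off* for the rest of the episode. The only reward comes at the end. It is $Y\sim\mathrm{Ber}(1/2+\gamma)$ if the whole code was matched, and $1/2$ otherwise. For each $\sigma$, this is a censored coin family.

Let $q_\sigma$ be the probability that the learner plays $\sigma$ in its first episode when it is shown only the state on. These probabilities sum to one, so $q_\sigma\le2^{-H}$ for some $\sigma$. For this code, monotonicity gives

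$$v_t(\mathbf D_\gamma)\ge v_1(\mathbf D_\gamma)=1/2+\gamma q_\sigma$$

for all $t$ and $\gamma$. Lemma 16(1) completes the proof. ∎
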